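# Limits of Distribution-Free Prediction of Individual Treatment Effects under a Monotone Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Zhou and Yang showed that prediction sets for individual treatment effects are trivial if they must be valid under ignorability and an unquantified overlap condition. We determine how far this impossibility extends when the propensity score is also known to be increasing in each of $p$ covariates. We show that every logistic model with nonnegative coefficients is exactly an average of deterministic monotone treatment rules, and we bound the dependence that this induces in a sample of size $n$.

For independent continuous covariates, the construction gives a sharp threshold. When the true propensity is constant, an asymptotically valid set can be bounded with probability tending to one if and only if $p=o(n\log^2 n)$. If the directions of monotonicity are unknown, the condition is $p^{3/2}=o(n\log^2 n)$. When the true propensity is logistic in centered uniform covariates, with coefficients $\theta\ge0$ and $\|\theta\|_2\le1$, impossibility persists until $n$ is exponential in $\|\theta\|_1$. For $\|\theta\|_1\ge\max(2,\log p)$, this exponent is optimal up to a logarithmic factor.

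## 1 Introduction

A prediction set for an individual treatment effect (ITE) describes what a treatment may do to a new unit. Conformal methods provide such sets when the propensity score is known or well estimated [2]. Tao, Zhou and Yang [1] proved that some such information is indispensable. With a continuous covariate, a set that has coverage $1-\alpha$ under every ignorable law with strong overlap contains each real number with probability at least $1-\alpha$.

Their hard instances assign treatment by a rule that switches on and off erratically across a fine partition. An analyst can often exclude such rules without committing to a parametric model. For example, higher risk factors may only make treatment more likely. This leads to our question: does a monotone propensity score restore informative prediction, and at what sample size?

We show that the answer depends strongly on the true propensity. Suppose the covariates are independent and continuous. If the propensity happens to be constant, the threshold is $p/\log^2p$ observations, fewer than the number of covariates. No sparsity or smoothness is needed. If the propensity is logistic, no polynomial number of observations need suffice, even when the propensity converges to $1/2$.

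The lower bounds come from a **monotone representation of logistic regression**. Random upper orthants recommend treatment, random lower orthants recommend control, and a unit follows the first orthant that contains it. The resulting rule is deterministic and monotone, and its average is exactly logistic. The upper bounds come from **influence inequalities**. A monotone rule cannot vary appreciably without making treatment correlated with the covariate ranks.

**Our contributions.** First, we extend the finite-sample impossibility theorem of [1] to monotone propensity scores, for any covariate law and with an explicit error term (Theorem 2.1). Second, for independent continuous covariates and a constant true propensity, we find the exact order of the dimension at which impossibility begins, with known or unknown directions (Theorem 2.3). Third, we give a positive result that nearly matches the exponential lower bound for logistic propensities (Theorem 2.4).

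## 2 Main Results

### 2.1 Notations and Setup

Units are i.i.d. copies of $(X,Y(1),Y(0),T)\sim P$, with $X\in\mathbb R^p$ and $T\in\{0,1\}$. We observe $(X,T,Y)$, where $Y=Y(T)$, for $n$ units. The target is $\Delta=Y(1)-Y(0)$ for a new unit. Subscripts on $X$ index coordinates, and vectors are ordered coordinatewise.

A prediction set $\widehat C\subseteq\mathbb R$ may depend on the observations, the new covariate and an independent seed. Membership in it is jointly measurable, and its length is its Lebesgue measure. The procedure is not given the propensity score $e(x)=P(T=1\mid X=x)$.

As in [1], coverage is required only under laws that satisfy ignorability, $(Y(1),Y(0))\perp T\mid X$, and strong overlap, $c_P\le e\le1-c_P$ for some $c_P>0$ depending on $P$. We consider three subclasses of these laws.

- $\mathcal M(P_X)$: the covariate law is $P_X$, and $e$ is nondecreasing.
- $\mathcal M_p^{\uparrow}$: the covariates are independent with arbitrary continuous distribution functions $F_i$, and $e$ is nondecreasing.
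- $\mathcal M_p^{\pm}$: the same as $\mathcal M_p^\uparrow$, except that the direction of monotonicity in each coordinate is unknown.

In the last two classes we write $U_i=F_i(X_i)$. Outcome distributions are unrestricted.

Fix $\alpha\in(0,1)$. A set is *valid* over a class if $\sup_P\mathbb P_P(\Delta\notin\widehat C)\le\alpha$. It is *asymptotically valid* if the limit superior of this supremum is at most $\alpha$, where $p=p_n$ may grow.

Proposition A.1 of [1] uses only constant propensities as alternatives, so valid sets have infinite *expected* length in all three classes. We therefore ask how often the length can be finite. Probability $\alpha$ is trivial: output the empty set with that probability and $\mathbb R$ otherwise. Define

$$
\operatorname{info}_P(\widehat C)=\sup_{y\in\mathbb R}\mathbb P_P(y\notin\widehat C).
$$

Averaging over $y\in[-M,0]$ and letting $M\to\infty$ gives

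$$
\mathbb P_P\{\operatorname{length}(\widehat C)<\infty\}\le\operatorname{info}_P(\widehat C).\tag{1}
$$

In this notation, the finite-sample conclusion of [1] is $\operatorname{info}_P(\widehat C)\le\alpha$.

### 2.2 Impossibility Results under Monotonicity

The first result allows dependent covariates, and the procedure may know their law.

**Theorem 2.1 (Finite-sample impossibility).** Let $P$ be ignorable with $0<e<1$. Suppose there are nondecreasing functions $\psi_i:\mathbb R\to\mathbb R$ such that $\operatorname{logit}e(x)-\sum_i\psi_i(x_i)$ is nondecreasing. With $X'$ an independent copy of $X$, put

$$
\kappa=\mathbb E\exp\Big\{-\tfrac12\sum_{i=1}^p\big(\psi_i(X_i)-\psi_i(X_i')\big)_+\Big\}.
$$

If $\widehat C$ is valid over $\mathcal M(P_X)$, then

$$
\operatorname{info}_P(\widehat C)\le\alpha+2n^2\kappa .
$$

*Proof sketch.*

- *Represent the propensity.* Two Poisson processes of orthants define a random monotone rule $f:\mathbb R^p\to\{0,1\}$ with $\mathbb Ef(x)=e(x)$.
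- *Decouple the sample.* The chance that the first upper or lower orthant containing one unit also contains another given unit is $\kappa$. Apart from such collisions, the assignments behave independently.
- *Complete the outcomes.* Under a deterministic rule, the missing outcomes can be chosen to make $\Delta=y$, as in [1].

**Corollary 2.2.** Let $P\in\mathcal M_p^\uparrow$, and let $\widehat C$ be valid over $\mathcal M(P_X)$.

(a) If $\operatorname{logit}e(X)=\theta_0+\sum_i\theta_i(U_i-\frac12)$ with $\theta\in[0,1]^p$, then

$$
\operatorname{info}_P(\widehat C)\le\alpha+2n^2\exp(-\|\theta\|_1/16).
$$

(b) For every such $P$, logistic or not, if $p\ge48\log n$ then

$$
\operatorname{info}_P(\widehat C)\le\alpha+\frac2n+\sqrt{\frac{12\,n\log^2n}{p}} .
$$

In (a), the spread of the propensity is governed by $\|\theta\|_2$, whereas the required sample size is governed by $\|\theta\|_1$. The two norms can differ by a factor $\sqrt p$.

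**Remark 1 (Monotone outcomes).** Suppose that under $P$ both potential outcomes have conditional law $N(\mu(X),1)$, with $\mu$ nondecreasing. The alternatives in our proof then have

$$
Y(1)=\mu(X)+y\{1-f(X)\}+N,\qquad Y(0)=\mu(X)-yf(X)+N,
$$

where $N$ is standard normal and independent of $X$. For $y\le0$, both regression functions are nondecreasing. The bounds therefore hold for every $y\le0$, and for the probability of finite length, even if coverage is required only under monotone regression functions with standard normal errors.

### 2.3 Positive Results and Sharp Thresholds

Algorithm 1 screens for variation in the propensity. If it finds none, it calibrates an interval for each potential outcome and combines them by Bonferroni's inequality.

**Algorithm 1 (Screen and calibrate).** The inputs are a tolerance $\varepsilon\in(0,1)$ and a cutoff $z$. Form six folds of size $m=\lfloor n/6\rfloor$.

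1. On fold 1, compute the marginal empirical distribution functions $\widehat F_i$. Let $\hat e$ be the constant function equal to the treated fraction, and set
$$
G_i(x)=\log\frac{\widehat F_i(x_i)+n^{-1/4}}{1-\widehat F_i(x_i)+n^{-1/4}} .
$$
2. Pair fold 2 with fold 3, and fold 4 with fold 5. For each pair compute $W=(2T-1)\{G(X)-G(X')\}/(\sigma\sqrt2)$, where $\sigma^2=\pi^2/3$. Let $\hat b$ and $\tilde b$ be the two averages of $W$.
3. Take $v=p^{-1/2}(1,\dots,1)$ if the directions are known. Otherwise take $v=\hat b/\|\hat b\|_2$, or any unit vector if $\hat b=0$. The screen *passes* if $\|\hat b\|_\infty\le n^{-1/4}$ and $\sqrt m\,v^\top\tilde b\le z$. If it fails, output $\mathbb R$.
4. Put $w_1=1/\max(\hat e,\sqrt\varepsilon)$ and $w_0=1/\max(1-\hat e,\sqrt\varepsilon)$. Let $\hat r_t\in[0,\infty]$ be the infimum of the $r$ for which
$$
\frac1m\sum_{\text{fold }6}\mathbf 1\{T=t,\ |Y|\le r\}\,w_t(X)\ge1-\frac\alpha2+2\sqrt\varepsilon .
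$$
Output $\{y\in\mathbb R:|y|\le\hat r_0+\hat r_1\}$.

**Theorem 2.3 (Dimension threshold).** Let $P_n\in\mathcal M^\uparrow_{p_n}$ have a fixed constant propensity $e_0\in(0,1)$. Consider asymptotic validity over one of the two classes below, and define

$$
d_n=\frac{p_n}{n\log^2n}\ \text{ for }\mathcal M_{p_n}^\uparrow,\qquad
d_n=\frac{p_n^{3/2}}{n\log^2n}\ \text{ for }\mathcal M_{p_n}^\pm .
$$

(a) If $d_n\to\infty$, every asymptotically valid procedure has $\limsup\operatorname{info}_{P_n}(\widehat C)\le\alpha$.

(b) If $\liminf d_n>0$, every asymptotically valid procedure has $\limsup\operatorname{info}_{P_n}(\widehat C)<1$.

(c) If $\limsup d_n<\infty$, then for suitable $\varepsilon$ and $z$, Algorithm 1 is asymptotically valid and $\liminf\mathbb P_{P_n}(\widehat C\text{ is bounded})>\alpha$.

(d) If $d_n\to0$, then for suitable $\varepsilon_n$ and $z_n$, Algorithm 1 is asymptotically valid. With $P_n$-probability tending to one, its radius is at most the sum of the $(1-\alpha/2+o(1))$-quantiles of $|Y(0)|$ and $|Y(1)|$.

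All four statements also hold along subsequences. Hence the impossibility conclusion in (a) holds exactly when $d_n\to\infty$. Boundedness with probability tending to one is achievable exactly when $d_n\to0$.

For a nonconstant propensity, the relevant quantity is

$$
L(P)=\sum_{i=1}^p\big|\operatorname{Cov}(T,\operatorname{logit}U_i)\big| .
$$

**Theorem 2.4 (Near-optimality of the exponent).** There is a constant $C_\alpha$ with the following property. Suppose $L_n\ge2$ and

$$
\log n\ge C_\alpha(L_n\log L_n+\log p_n).
$$

Then some procedure is asymptotically valid over $\mathcal M^\pm_{p_n}$ and is bounded with probability tending to one, uniformly over the $P\in\mathcal M^\pm_{p_n}$ with $L(P)\le L_n$ and $\mathbb E\{\operatorname{logit}e(X)\}^2\le1$. The logistic laws of Corollary 2.2(a) satisfy $L(P)\le\|\theta\|_1/8$.

The polynomial sample sizes in Theorem 2.3 require some restriction on the covariate law.

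**Proposition 2.5.** Suppose $\widehat C$ is valid over $\mathcal M(P_X)$ for every $P_X$ simultaneously. Then, for every $P\in\mathcal M_p^\uparrow$ and every integer $N\ge1$,

$$
\operatorname{info}_P(\widehat C)\le\alpha+(n+1)^2/N+N^22^{-p}.
$$

## 3 Reviewing Some Previous Results

### 3.1 Distribution-free hardness in causal inference

The closest work is [1], which builds on the hardness of conditional independence testing [3]. We take two steps from it: completing the outcomes so that $\Delta=y$, and perturbing a deterministic rule to restore overlap. Its mixture lemma randomizes treatment independently across cells and therefore violates monotonicity. Lemma A.1 below replaces that step.

The role of collisions in distribution-free inference is developed in [4]. The resampling argument for Proposition 2.5 is of the kind used in [5]. Hardness results for average effects appear in [6] for continuous covariates and in [7] for many categories. None of these lower bounds imposes monotonicity.

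The O-values of [8] can certify that overlap is poor, whereas our procedures must certify that it is adequate. The monotonicity used for ITE prediction in [9] concerns sample selection, which is a different assumption. Step 4 of Algorithm 1 is a simple version of the weighted calibration in [2].

### 3.2 Monotone Boolean functions

Random unions of subcubes are classical hard instances [10, 11]. For balanced monotone functions on the uniform cube, the optimal advantage in weak learning has order $\log p/\sqrt p$ [11, 12]. The achievability rests on inequalities of Kahn–Kalai–Linial type [13, 14]. This scale is the origin of the factor $\log^2n$ in Theorem 2.3.

Those results concern predicting one more label of a deterministic function. Here the entire sample must be indistinguishable from one generated by a *prescribed stochastic* propensity. Lemma A.1 matches that propensity exactly, for any covariate law. Exactness matters, because a polynomially small discrepancy could be detected long before $n$ becomes exponential. The Poisson minima in the lemma are a standard device for max-stable processes [15].

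Our upper bounds pass from continuous coordinates to binary digits, following [16]. The resulting entropy weighting of influences appears in [17]. Fourier learning of monotone functions goes back to [18], and we use the concentration theorem of [19].

## 4 Examples

Let $X$ be uniform on $[0,1]^p$, let $\operatorname{logit}e(x)=\theta\sum_i(x_i-\frac12)$ for a scalar $\theta\ge0$, and let $n,p\to\infty$. The table follows from Section 2. "Trivial" means that $\operatorname{info}_P\le\alpha+o(1)$ for every asymptotically valid procedure. "Bounded" means that some such procedure is bounded with probability tending to one.

| $\theta$ | Directions | Trivial when | Bounded when |
|---|---|---|---|
| $0$ | known | $n\ll p/\log^2p$ | $n\gg p/\log^2p$ |
| $0$ | unknown | $n\ll p^{3/2}/\log^2p$ | $n\gg p^{3/2}/\log^2p$ |
| $(\log^2p)/p$ | either | $n\le\exp\{(\log^2p)/48\}$ | $n\ge\exp(C\log^2p\,\log\log p)$ |
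| $p^{-1/2}$ | either | $n\le\exp(\sqrt p/48)$ | $n\ge\exp(C\sqrt p\log p)$ |

In the third row, $e(X)=\frac12+O_P(p^{-1/2}\log^2p)$. This vanishing departure from a fair coin raises the required sample size beyond every polynomial in $p$.

## 5 Conclusions

The impossibility theorem of [1] does not depend on erratic treatment rules. With independent continuous covariates, it holds at every monotone propensity when $p\gg n\log^2n$, and this condition cannot be weakened. At logistic propensities it can persist for exponentially many observations. Our bounds on the exponent differ by a factor $\log\|\theta\|_1$, inherited from [19]. We do not close that gap, and we have not optimized constants.

## A Proof of Main Theorems

Section A.1 constructs the monotone mixture, and Section A.2 derives the lower bounds. Section A.3 contains the lemmas for the upper bounds, which are proved in Section A.4. The positive constants $c,C$ may change between occurrences.

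### A.1 The Monotone Mixture

**Lemma A.1.** Under the hypotheses on $P$ in Theorem 2.1, there is a jointly measurable random nondecreasing $f:\mathbb R^p\to\{0,1\}$ with $\mathbb Ef(x)=e(x)$ for all $x$. If $X^{(1)},\dots,X^{(n)}$ are i.i.d. from $P_X$ and independent of $f$, then the law of $(X^{(j)},f(X^{(j)}))_{j\le n}$ is within $2n^2\kappa$ of $P_{X,T}^{\otimes n}$ in total variation.

*Proof.* Write $\psi(x)=(\psi_i(x_i))_{i\le p}$, $\Psi(x)=\sum_i\psi_i(x_i)$ and $r=\operatorname{logit}e-\Psi$. Let $\Pi^+$ and $\Pi^-$ be independent Poisson processes on $\mathbb R^p\times(0,\infty)$ with intensities $\Lambda^\pm(d\xi)\,du$, where

$$
\Lambda^\pm(d\xi)=2^{-p}\exp\Big(\pm\tfrac12\sum_i\xi_i\Big)d\xi .
$$

Define

$$
A(x)=\min\{u:(\xi,u)\in\Pi^+,\ \xi\le\psi(x)\},\qquad
B(x)=\min\{u:(\xi,u)\in\Pi^-,\ \xi\ge\psi(x)\},
$$

and let $f(x)=\mathbf 1\{A(x)\le\exp(r(x))B(x)\}$. The function $A$ is nonincreasing, while $B$ and $r$ are nondecreasing. So $f$ is nondecreasing. It is jointly measurable because each minimum runs over countably many points.

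The variables $A(x)$ and $B(x)$ are independent exponentials with rates $\exp(\Psi(x)/2)$ and $\exp(-\Psi(x)/2)$. The odds of $f(x)=1$ are therefore $\exp(r(x)+\Psi(x))$, which gives $\mathbb Ef(x)=e(x)$.

Now fix $x^{(1)},\dots,x^{(n)}$. Put $O_j=\{\xi:\xi\le\psi(x^{(j)})\}$ and $N_j=O_j\setminus\bigcup_{k<j}O_k$. Take independent Poisson processes $\Pi_j$ on $O_j\times(0,\infty)$ with intensity $\Lambda^+(d\xi)du$. The union of their restrictions to the sets $N_j\times(0,\infty)$ realizes $\Pi^+$ over $\bigcup_jO_j$.

Let $A_j$ be the smallest $u$ in $\Pi_j$. The $A_j$ are independent, and $A_j$ has the law of $A(x^{(j)})$. Over $O_j$, the processes $\Pi_j$ and $\Pi^+$ have the same law, and over $N_j$ they coincide. Hence $A_j=A(x^{(j)})$ unless the lowest point of one of them lies over $O_j\setminus N_j$. The location of each lowest point has law $\Lambda^+(\cdot\cap O_j)/\Lambda^+(O_j)$, so

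$$
\mathbb P\{A_j\ne A(x^{(j)})\}\le2\sum_{k<j}\frac{\Lambda^+(O_j\cap O_k)}{\Lambda^+(O_j)}
=2\sum_{k<j}\exp\Big\{-\tfrac12\sum_i\big(\psi_i(x_i^{(j)})-\psi_i(x_i^{(k)})\big)_+\Big\}.
$$

An independent construction gives variables $B_j$ with the same bound, with $j$ and $k$ exchanged in the exponent. The indicators $\mathbf 1\{A_j\le\exp(r(x^{(j)}))B_j\}$ are independent with means $e(x^{(j)})$. Summing over $j$ and averaging over the covariates bounds the probability of any disagreement by $4\binom n2\kappa\le2n^2\kappa$. ∎

### A.2 Proof of the Impossibility Results

*Proof of Theorem 2.1.* Let $K_t(x,\cdot)$ be the conditional law of $Y(t)$ given $X=x$ under $P$. Fix $y\in\mathbb R$, a nondecreasing rule $f$ and $\delta\in(0,1)$. Define a law by drawing $X\sim P_X$ and then proceeding as follows.

- If $f(X)=1$, draw $Y(1)\sim K_1(X,\cdot)$ and set $Y(0)=Y(1)-y$.
- If $f(X)=0$, draw $Y(0)\sim K_0(X,\cdot)$ and set $Y(1)=Y(0)+y$.
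- Independently of the outcomes given $X$, draw $T$ with propensity $(1-\delta)f(X)+\delta/2$.

This law belongs to $\mathcal M(P_X)$ and has $\Delta=y$. Under it, therefore, $y\notin\widehat C$ has probability at most $\alpha$. Letting $\delta\to0$ gives the same bound for observations with $T=f(X)$ and $Y\sim K_T(X,\cdot)$.

Average this bound over the random $f$ of Lemma A.1. By ignorability, $Y\sim K_T(X,\cdot)$ also holds under $P$. The new covariate and the seed have the same independent law in both experiments. The two experiments are thus within $2n^2\kappa$ in total variation. ∎

*Proof of Corollary 2.2.* For independent uniforms $V,V'$ and $0\le\lambda\le1$,

$$
\mathbb E\exp\{-\lambda(V-V')_+\}\le1-\lambda/6+\lambda^2/24\le\exp(-\lambda/8).
$$

Taking $\psi_i=\theta_i(F_i-\frac12)$ gives $\kappa\le\exp(-\|\theta\|_1/16)$, which proves (a).

For (b), put $\vartheta=48\log n/p$ and $\eta=\vartheta\sum_i(U_i-\frac12)$. Let $P'$ have the same covariate law and outcome kernels as $P$, with log-odds $\operatorname{logit}e+\eta$. Theorem 2.1 applies to $P'$ with $\kappa\le n^{-3}$, so $\operatorname{info}_{P'}(\widehat C)\le\alpha+2/n$.

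The Kullback–Leibler divergence between Bernoulli laws whose log-odds differ by $\eta$ is at most $\eta^2/8$. For the observed samples this gives

$$
\operatorname{KL}(P'^{\otimes n}\,\|\,P^{\otimes n})\le np\vartheta^2/96=24\,n\log^2n/p.\tag{2}
$$

Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.3(a) and (b).* In both parts $\vartheta\le1$ for large $n$. We construct a law $Q_n$ of the observations such that

$$
\sup_yQ_n(y\notin\widehat C)\le\alpha+o(1),\qquad
\operatorname{KL}(Q_n\,\|\,P_n^{\otimes n})\le C(d_n^{-1}+d_n^{-2}).\tag{3}
$$

Part (a) then follows from Pinsker's inequality. For (b), apply the inequality $Q(E)\log\{1/P(E)\}\le\operatorname{KL}(Q\|P)+\log2$ to $E=\{y\in\widehat C\}$. It bounds the $P_n$-probability of $E$ away from zero, uniformly in $y$.

For known directions, take $Q_n=P'^{\otimes n}$ and use (2).

For unknown directions and $\zeta\in\{\pm1\}^p$, put $\eta_\zeta=\vartheta\sum_i\zeta_i(U_i-\frac12)$. Let $P_\zeta$ have propensity $e_\zeta$ with log-odds $\operatorname{logit}e_0+\eta_\zeta$, and otherwise agree with $P_n$. Let $Q_n$ be the uniform mixture of the $P_\zeta^{\otimes n}$. Corollary 2.2(a), applied after changing the signs of coordinates, gives the first claim in (3).

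For the second claim, the second moment of the likelihood ratio is $\mathbb E_{\zeta,\zeta'}(1+\rho)^n$, where

$$
\rho=\mathbb E\{(e_\zeta-e_0)(e_{\zeta'}-e_0)\}/a\ge-1,\qquad a=e_0(1-e_0).
$$

Write $e_\zeta-e_0$ as $a\eta_\zeta$, plus an odd remainder bounded by $C\min(|\eta_\zeta|,|\eta_\zeta|^3)$, plus an even remainder bounded by $C\eta_\zeta^2$. The symmetry $U\mapsto1-U$ removes all products of an odd and an even term. Since $\mathbb E\eta_\zeta^4\le Cp^2\vartheta^4$, Hölder's inequality gives

$$
\rho\le a\vartheta^2\zeta^\top\zeta'/12+Cp^2\vartheta^4 .
$$

Using $\cosh t\le\exp(t^2/2)$, we obtain

$$
\operatorname{KL}(Q_n\,\|\,P_n^{\otimes n})\le\log\mathbb E\exp(n\rho)\le C(n^2p+np^2)\vartheta^4
\le Cd_n^{-2}+Cd_n^{-1}\frac{\log^2n}{\sqrt p}.
$$

As $p\ge cn^{2/3}$, this proves (3). ∎

*Proof of Proposition 2.5.* Draw $N$ pairs $(X^{(j)},T^{(j)})$ from $P$. With probability at least $1-N^22^{-p}$, no two of the covariate vectors are comparable. On that event, the monotone rule

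$$
f(x)=\mathbf 1\{x\ge X^{(j)}\text{ for some treated }j\}
$$

reproduces all $N$ treatments. Apply the outcome construction of Theorem 2.1 with covariates uniform on these $N$ points. The $n+1$ resampled indices are distinct with probability at least $1-(n+1)^2/N$. Given distinct indices, and averaging over the $N$ draws, the resampled observations have their law under $P$. ∎

### A.3 Technical Lemmas for the Positive Results

For a function $H$ on the uniform cube $\{0,1\}^N$, let $\partial_jH$ be its value with bit $j$ set to one, minus its value with that bit set to zero. We use two published results.

- **Talagrand's inequality [14].** For a universal $C$ and every real $H$,
$$
\operatorname{Var}H\le C\sum_j\frac{\|\partial_jH\|_2^2}{1+\log(\|\partial_jH\|_2/\|\partial_jH\|_1)} .
$$
- **Fourier concentration [19].** For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds for all $K\ge2$. Every $\{0,1\}$-valued $H$ with $\sum_j\|\partial_jH\|_1\le K$ is within $L^2$-distance $\gamma$ of a linear combination of at most $\exp(C_\gamma K\log K)$ Walsh characters. (The bound in [19] uses total influence divided by variance. The form stated here follows because it is trivial when the variance is at most $\gamma^2$.)

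Let $P\in\mathcal M_p^\pm$, and regard $e$ as a function of $U$. Each map $u\mapsto\mathbb E(T\mid U_i=u)$ is monotone. Its variation measure $\nu_i$ on $(0,1)$ has mass at most one. For integrable $\phi$, Fubini's theorem gives

$$
\operatorname{Cov}(T,\phi(U_i))=\pm\int\operatorname{Cov}\big(\phi(U_i),\mathbf 1\{U_i>s\}\big)\,\nu_i(ds),\tag{4}
$$

where the sign is the direction of coordinate $i$.

Put $h(s)=-s\log s-(1-s)\log(1-s)$ and $\bar s=\min(s,1-s)$. Then $\bar s\log(1/\bar s)\le h(s)\le2\bar s\log(1/\bar s)$. Taking $\phi=\operatorname{logit}$ in (4) gives

$$
\ell_i:=|\operatorname{Cov}(T,\operatorname{logit}U_i)|=\int h\,d\nu_i,\qquad L(P)=\sum_i\ell_i .
$$

Let $e_D$ be the conditional expectation of $e$ given the first $D$ binary digits of every $U_i$. It is a function on the uniform cube $\{0,1\}^{pD}$.

**Lemma A.2 (Influences).** We have $\sum_j\|\partial_je_D\|_1\le9L(P)$ and $\|e-e_D\|_1\le p2^{-D}$. If $\max_i\ell_i\le\delta\le1/9$, then

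$$
\operatorname{Var}e(X)\le CL(P)/\log(1/\delta).
$$

*Proof.* After reflecting coordinates, assume that $e$ is nondecreasing. Then $0\le\partial_{ik}e_D\le1$ for digit $k$ of coordinate $i$. Applying (4) to that digit gives

$$
a_{ik}:=\|\partial_{ik}e_D\|_1\le\int\min(2\bar s,2^{1-k})\,\nu_i(ds).
$$

The integrand is at most $3h(s)$. Its sum over $k$ is at most $2\bar s\{\log_2(1/\bar s)+2\}\le9h(s)$. So $a_{ik}\le3\ell_i$ and $\sum_ka_{ik}\le9\ell_i$.

For the second claim, resample the coordinates one at a time within their dyadic cells. Along one coordinate, the oscillations of $e$ over the $2^D$ cells sum to at most one. Each resampling therefore changes $e$ by at most $2^{-D}$ in $L^1$, and Jensen's inequality gives the claim.

Finally, $\|\partial_{ik}e_D\|_2^2\le a_{ik}$, and $t\mapsto t^2/\{1+\log(t/a)\}$ increases for $t\ge a$. Talagrand's inequality gives

$$
\operatorname{Var}e_D\le C\sum_{i,k}\frac{a_{ik}}{1+\frac12\log(1/a_{ik})}.
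$$

Use $a_{ik}\le3\delta\le\sqrt\delta$ and let $D\to\infty$. ∎

From now on $p\le n^2$, and all $o(1)$ terms are uniform in $P$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\max_i\|\widehat F_i-F_i\|_\infty\le n^{-1/3}$ with probability $1-o(1)$. When analyzing $W$, we condition on a first fold with this property and write $b=\mathbb EW$.

**Lemma A.3 (Rank scores).** For large $n$,

$$
c\{\ell_i-h(n^{-3})\}\le|b_i|\le2\ell_i,
$$

and $b\ge0$ if $P\in\mathcal M_p^\uparrow$. Uniformly over unit vectors $v$, we have $\mathbb E(v^\top W)^2=1+o(1)$ and $\mathbb E(v^\top W)^4\le C$. Also, $\|\hat b-b\|_\infty\le n^{-1/3}$ with probability $1-o(1)$.

*Proof.* Let $g(u)=\log\{(u+n^{-1/4})/(1-u+n^{-1/4})\}$. Then $|g|\le|\operatorname{logit}|$ and $|G_i-g(U_i)|\le2n^{-1/12}$. Since $g$ is antisymmetric about $1/2$,

$$
\operatorname{Cov}(g(U_i),\mathbf 1\{U_i>s\})=\int_0^{\bar s}|g|\in\big[\tfrac12\bar s\,|g(\bar s/2)|,\ h(s)\big].
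$$

For large $n$ we have $|g(\bar s/2)|\ge\log2$. If $\bar s\ge n^{-3}$, then $n^{-1/4}\le\bar s^{1/12}$, so also $|g(\bar s/2)|\ge\frac1{12}\log(1/\bar s)-\log2$. Averaging these two bounds shows that the covariance is at least $h(s)/96$ when $\bar s\ge n^{-3}$.

Replacing $g(U_i)$ by $G_i$ changes the covariance by at most $4n^{-1/12}\bar s=o(h(s))$. The covariance remains nonnegative for every $s$, because $G_i$ is nondecreasing. The claims about $b_i=(\sqrt2/\sigma)\operatorname{Cov}(T,G_i)$ now follow from (4).

Even moments of $v^\top W$ do not involve $T$, since $(2T-1)^2=1$. The coordinates of $G(X)-G(X')$ are independent and centered, with variances $2\sigma^2+o(1)$ and bounded fourth moments. This gives the moment bounds. The last claim follows from $|W_i|\le C\log n$, Hoeffding's inequality and a union bound. ∎

**Lemma A.4 (The screen).** Suppose $\limsup d_n<\infty$. Fix $z\in\mathbb R$ and $\omega>0$, and let $\Phi$ be the standard normal distribution function.

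(i) Under a constant propensity, the screen passes with probability $\Phi(z)+o(1)$.

(ii) There is $\mu_0>0$, independent of $z$, such that it passes with probability at most $\frac12\{\Phi(z)+\Phi(z-\mu_0)\}+o(1)$ under every law in the class with $\operatorname{Var}e(X)\ge\omega$. If $d_n\to0$, this probability is $o(1)$.

*Proof.* Put $\mu=\sqrt m\,v^\top b$. Conditionally on the first three folds,

$$
\mathbb P(\sqrt m\,v^\top\tilde b\le z)=\Phi(z-\mu)+o(1).\tag{5}
$$

This follows from Lemma A.3, using the Berry–Esseen theorem when $|v^\top b|\le n^{-1/4}$ and Chebyshev's inequality otherwise. A constant propensity has $b=0$, which proves (i).

For (ii), if $\|b\|_\infty>2n^{-1/4}$, the screen fails with probability $1-o(1)$. Otherwise $\max_i\ell_i\le n^{-1/5}$ for large $n$. Since $p\,h(n^{-3})=o(1)$, Lemmas A.2 and A.3 give

$$
\|b\|_1\ge c\,\omega\log n .
$$

With known directions, $\mu=\sqrt{m/p}\,\|b\|_1\ge c\omega d_n^{-1/2}$, and (5) proves both claims.

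With unknown directions, $\|b\|_2^2\ge c\omega^2\log^2n/p$. Hence $m\|b\|_2^2\to\infty$ and $m\|b\|_2^2/\sqrt p\ge c\omega^2/d_n$. Since $\operatorname{Var}(b^\top\hat b)\le2\|b\|_2^2/m$, we have $b^\top\hat b\ge\|b\|_2^2/2$ with probability $1-o(1)$. In particular, $\mu\ge0$ on that event.

For any $R\ge2$, Markov's inequality gives $\|\hat b-b\|_2^2\le2Rp/m$ with probability at least $1-1/R$. When both events occur,

$$
\mu\ge\frac{\sqrt m\,\|b\|_2^2}{2\big(\|b\|_2+\sqrt{2Rp/m}\big)}
\ge\frac14\min\Big\{\sqrt m\,\|b\|_2,\ \frac{c\omega^2}{\sqrt R\,d_n}\Big\}.
$$

Taking $R=2$ in (5) proves the first claim. If $d_n\to0$, then $\mu\to\infty$ in probability because $R$ is arbitrary. This proves the second. ∎

**Lemma A.5 (Calibration).** Fix $\varepsilon$. Condition on the first five folds, and suppose that $\hat e$ takes values in $[0,1]$ and satisfies $\|\hat e-e\|_{L^1(P_X)}\le\varepsilon$. Then the interval in Step 4 has miscoverage at most $\alpha+o(1)$. With probability $1-o(1)$, each $\hat r_t$ is at most the quantile of $|Y(t)|$ at level

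$$
1-\alpha/2+4\sqrt\varepsilon+P\{\min(e,1-e)<\sqrt\varepsilon\},
$$

provided this level is below one.

*Proof.* Write $q_t=P(T=t\mid X)$. By ignorability, the average in Step 4 has mean

$$
J_t(r)=\mathbb E[q_tw_t\mathbf 1\{|Y(t)|\le r\}].
$$

We have $q_tw_t\le1+|\hat e-e|/\sqrt\varepsilon$ everywhere, and $q_tw_t\ge1-|\hat e-e|/\sqrt\varepsilon$ on $\{q_t\ge\sqrt\varepsilon\}$. Therefore

$$
-\sqrt\varepsilon-P(q_t<\sqrt\varepsilon)\le J_t(r)-P(|Y(t)|\le r)\le\sqrt\varepsilon .
$$

Write $w_t=\int_0^{1/\sqrt\varepsilon}\mathbf 1\{w_t>s\}\,ds$ and apply the DKW inequality for each $s$. The expected uniform deviation of the average from $J_t$ is at most $C/\sqrt{\varepsilon m}$. So the deviation is at most $\sqrt\varepsilon$ with probability $1-o(1)$.

On that event the stated bound on $\hat r_t$ holds, and a new unit has $|Y(t)|>\hat r_t$ with probability at most $\alpha/2$. A union bound over $t$ finishes the proof. ∎

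### A.4 Proof of the Positive Results

*Proof of Theorem 2.3(c) and (d).* Choose $\varepsilon$ with $\sqrt\varepsilon<\min(\alpha/8,e_0,1-e_0)$, and put $\omega=\varepsilon^2/4$.

If $\operatorname{Var}e(X)<\omega$, the treated fraction satisfies $\|\hat e-e\|_1\le\varepsilon$ with probability $1-o(1)$. Lemma A.5 then bounds the miscoverage by $\alpha+o(1)$. If $\operatorname{Var}e(X)\ge\omega$, the miscoverage is at most the probability of passing the screen.

For (c), choose $z$ slightly above $\Phi^{-1}(\alpha)$, so that

$$
\tfrac12\{\Phi(z)+\Phi(z-\mu_0)\}\le\alpha<\Phi(z).
$$

Lemma A.4(ii) gives asymptotic validity. Under $P_n$, Lemmas A.4(i) and A.5 show that the output is bounded with probability $\Phi(z)+o(1)$.

For (d), Lemma A.4(ii) gives asymptotic validity for every fixed $z$ and every sufficiently small fixed $\varepsilon$. Under $P_n$, the quantile bounds hold at level $1-\alpha/2+4\sqrt\varepsilon$ with probability $\Phi(z)+o(1)$. A diagonal choice of $z_n\to\infty$ and $\varepsilon_n\to0$ proves the claim. ∎

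*Proof of Theorem 2.4.* Fix $\varepsilon<1/4$, depending only on $\alpha$, such that

$$
4\sqrt\varepsilon+(\operatorname{logit}\sqrt\varepsilon)^{-2}<\alpha/2 .
$$

Take $C_\alpha\ge100$, so that $p\le n^{1/100}$. We change the screen and the estimate $\hat e$ in Algorithm 1.

**Step 1: The screen.** Let it pass when $\|\hat b\|_1\le3L_n$. By Lemma A.3, it passes with probability $1-o(1)$ if $L(P)\le L_n$. For a universal $C_1\ge1$, it fails with probability $1-o(1)$ if $L(P)>C_1L_n$. It remains to estimate $e$ when $L(P)\le C_1L_n$.

**Step 2: Sparse approximation.** Choose $D$ with $n^{1/8}\le2^D<2n^{1/8}$, and let $k=\lceil8/\varepsilon\rceil$. The level sets $H_t=\mathbf 1\{e_D>t\}$ satisfy

$$
\int_0^1\sum_j\|\partial_jH_t\|_1\,dt=\sum_j\|\partial_je_D\|_1\le9C_1L_n .
$$

Each interval $((l-1)/k,l/k)$ therefore contains a point $t_l$ whose level set has total influence at most $9kC_1L_n$. The average of the $H_{t_l}$ is uniformly within $1/k$ of $e_D$.

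Apply Fourier concentration to each $H_{t_l}$ with $\gamma=\varepsilon/8$. It follows that $e_D$ is within $\varepsilon/4$ in $L^2$ of a combination of at most $\exp(C_2L_n\log L_n)$ characters, where $C_2$ depends only on $\alpha$. If $C_\alpha\ge8C_2$, this number is at most $n^{1/8}$.

**Step 3: Estimation.** Compute the first $D$ digits from $\widehat F_i(X_i)$ in place of $U_i$, assigning the value $1$ to the last dyadic cell. The probability that any digit of a unit is wrong is at most $2p2^Dn^{-1/3}=o(n^{-1/6})$.

For each character $\chi$, estimate the Fourier coefficient $\mathbb E(T\chi)$ of $e_D$ by its average on fold 4, using these estimated digits. By Hoeffding's inequality and a union bound over the $2^{pD}$ characters, all errors are at most $n^{-1/6}$ with probability $1-o(1)$.

Keep the estimates whose magnitude exceeds $\tau=n^{-1/8}$. For large $n$, their true coefficients exceed $\tau/2$ in magnitude, so by Parseval's identity there are at most $4/\tau^2$ of them. Their total squared error is at most $4n^{-1/3}/\tau^2=o(1)$.

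Each discarded coefficient has magnitude at most $2\tau$. By Step 2, the squares of the discarded coefficients sum to at most

$$
\varepsilon^2/16+4\tau^2n^{1/8}=\varepsilon^2/16+o(1).
$$

Let $\hat e$ be the retained series, clipped to $[0,1]$ and evaluated at the estimated digits. By Lemma A.2, $\|\hat e-e\|_1\le\varepsilon/4+o(1)$ with probability $1-o(1)$.

**Step 4: Conclusion.** Step 1 and Lemma A.5 give asymptotic validity over $\mathcal M^\pm_{p_n}$. If $\mathbb E(\operatorname{logit}e)^2\le1$, Markov's inequality gives

$$
P\{\min(e,1-e)<\sqrt\varepsilon\}\le(\operatorname{logit}\sqrt\varepsilon)^{-2}.
$$

The quantile level in Lemma A.5 is then below one. So the output is bounded with probability $1-o(1)$ when also $L(P)\le L_n$.

For a logistic law, $\nu_i$ has density at most $\theta_i/4$. Since $\int_0^1h=1/2$, we get $L(P)\le\|\theta\|_1/8$. ∎
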